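# Nonlinear Optimization: Structural Stability and Rigidity of Descent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the descent flows of the problem

$$\mathcal P(f,H,G):\ \text{Min } f(x)\ \text{ on }\ M=\{x\in\mathbb R^n\mid H(x)=0,\ G(x)\ge 0\},$$

with $M$ compact, survive small perturbations. Suppose first that the constraints are smooth and satisfy the linear independence constraint qualification. We prove that the objective functions whose steepest descent (projected gradient) flow is structurally stable are dense in the $C^2$-topology if and only if $M$ has no boundary or $\dim M\le2$. If $M$ has a boundary and $\dim M\ge5$, density fails in every $C^r$-topology, $2\le r\le\infty$. Thus the generic stability of gradient flows, due to Palis and Smale, extends to no such feasible set. The cause is a rigidity phenomenon at a persistent type of saddle point: under nonresonance and regularity conditions, a homeomorphism between phase portraits must preserve the ratio of the two largest Hessian eigenvalues.

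On the positive side, for arbitrary $C^2$-data with $M$ compact, we characterize the problems that are structurally stable by means of one fixed homeomorphism for all lower level sets. Such a homeomorphism carries every descent flow into a descent flow.

**AMS Subject Classification.** 90C31, 37C15, 37C20.

**Key words.** Nonlinear optimization, structural stability, projected gradient flow, topological modulus, strong stability.

## 1. Introduction, Main Results

Let $f$, $H=(h_1,\dots,h_m)$ and $G=(g_1,\dots,g_s)$ be of class $C^2$ on $\mathbb R^n$, and let $d=n-m\ge1$. For the problem $\mathcal P(f,H,G)$ with feasible set $M$ we write

$$J_0(x)=\{j\mid g_j(x)=0\},\qquad \partial M=\{x\in M\mid J_0(x)\ne\emptyset\},\qquad \mathcal L^t=\{x\in M\mid f(x)\le t\}.$$

LICQ and MFCQ denote the linear independence and the Mangasarian–Fromovitz constraint qualifications.

Jongen and Weber [1] call two problems equivalent if $\phi_t(\mathcal L^t)=\tilde{\mathcal L}^{\psi(t)}$ for all $t$, where $\phi_t$ is a continuous family of homeomorphisms of $\mathbb R^n$ and $\psi$ is an increasing homeomorphism of $\mathbb R$. By their theorem, whose necessity part is due to Guddat and Jongen [2], a problem with compact $M$ is equivalent to all problems in a strong $C^2$-neighbourhood precisely when three conditions hold: MFCQ is valid on $M$, all Kuhn–Tucker points are strongly stable in the sense of Kojima [3], and these points have distinct values.

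The reason given in [1] for this equivalence is that the descent flows of the two problems should correspond. However, $\phi_t$ depends on the level, and no particular flow is tracked. Two questions remain. Is the steepest descent flow stable, at least for generic objective functions? And when can one homeomorphism serve for all levels?

For the first question we fix the feasible set.

**ASSUMPTION A** (Sections 2–4). $H$ and $G$ are of class $C^\infty$, the set $M$ is nonempty and compact, and LICQ holds on $M$.

Near $M$, the set $N=\{H=0\}$ is then a $d$-dimensional manifold, and $M\subset N$ is a topological manifold with boundary $\partial M$. Gradients, Hessians and critical points refer to $N$ with its induced metric. Put $V=-\operatorname{grad}f$, and let $F_t$ be the local flow of $V$ on $N$. The *steepest descent flow* is given by

$$\dot x=\text{the projection of }V(x)\text{ onto the tangent cone of }M\text{ at }x. \tag{1.1}$$

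From each $x\in M$ there is exactly one absolutely continuous solution for $t\ge0$ (cf. [4], [5]). We denote its image by $O(x)$. The rest points are the Kuhn–Tucker points, and $f$ decreases strictly as long as a solution moves.

**DEFINITION 1.1.** Two objective functions $f,\tilde f$ are *flow equivalent* if a homeomorphism $\phi:M\to M$ satisfies $\phi(O(x))=\tilde O(\phi(x))$ for all $x\in M$. A function $f\in C^r$, $2\le r\le\infty$, is *$C^r$-flow stable* if it is flow equivalent to all functions in some $C^r$-neighbourhood. □

Here the $C^r$-topology is taken on a compact ball containing $M$ in its interior. We do not ask $\phi$ to preserve time or levels, or to be close to the identity.

**MAIN THEOREM.** *Let Assumption A hold.*

(i) *The $C^2$-flow stable functions are dense in $C^2$ if and only if $\partial M=\emptyset$ or $d\le2$.*

(ii) *If $\partial M\ne\emptyset$ and $d\ge5$, there is a $C^2$-open set $\mathcal O$, containing a cubic polynomial, with the following property. For $2\le r\le\infty$, every nonempty $C^r$-open subset of $\mathcal O\cap C^r$ meets uncountably many flow equivalence classes. In particular, no member of $\mathcal O$ is $C^r$-flow stable for any $r$.* □

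The case $\partial M=\emptyset$ is classical: on a closed Riemannian manifold, Morse–Smale gradients are dense among gradients and are structurally stable (Smale [6], Palis and Smale [7]; see [8]). Part (ii) applies to every ball, box and simplex of dimension at least five. We do not decide whether density holds for $d=3,4$ and $r\ge3$.

We now describe the mechanism behind (ii). Let $p\in M\setminus\partial M$ be a critical point. A point $q\in\partial M$ is a *landing point* of $p$ if $F_{-t}(q)\in M\setminus\partial M$ for all $t>0$ and $F_{-t}(q)\to p$ as $t\to\infty$. Suppose that the Hessian at $p$ is nonsingular, and that its positive eigenvalues $a_1\le\dots\le a_l$, with orthonormal eigenvectors $e_1,\dots,e_l$, satisfy

$$l\ge3,\qquad a_{l-2}<a_{l-1}<a_l<2a_{l-1}. \tag{1.2}$$

**DEFINITION 1.2.** Let $q$ be a landing point at which just one constraint $g$ is active, with $Dg(q)V(q)<0$. Let $n_t(q)$ be the unit vector in the direction of $DF_{-t}(q)\operatorname{grad}g(q)$. We call $q$ *regular* if the distance of $n_t(q)$ from $\operatorname{span}\{e_{l-1},e_l\}$ tends to $0$ as $t\to\infty$.

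A *twisting path* is a path of regular landing points whose end points $q^\pm$ satisfy $n_t(q^\pm)\to\pm e_l$. If (1.2) holds and such a path exists, then $p$ is a *twisted saddle*, with *ratio* $\rho=a_l/a_{l-1}$. It is *nonresonant* if its $d$ Hessian eigenvalues are rationally independent. □

**THEOREM 1.1 (Rigidity).** *Let Assumption A hold, and let $p,\tilde p$ be nonresonant twisted saddles of $C^\infty$-functions $f,\tilde f$. If a flow equivalence maps $p$ to $\tilde p$, and a twisting path of $p$ into the set of regular landing points of $\tilde p$, then $\rho=\tilde\rho$.*

*Moreover, within one flow equivalence class, the ratios of the nonresonant twisted saddles of $C^\infty$-functions form an at most countable set.* □

Orbits of (1.1) merge once a constraint becomes active. We shall see that the pattern of merging singles out the straight lines of certain planes in the stable manifold of $p$. An equivalence must therefore act affinely on these planes.

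For the second question we drop Assumption A and perturb all the data.

**DEFINITION 1.3.** Two problems are *strictly equivalent* if they are equivalent in the sense of [1] with $\phi_t=\phi$ independent of $t$. This means that $\phi(M)=\tilde M$ and $\tilde f\circ\phi=\psi\circ f$ on $M$. A problem is *strictly stable* if it is strictly equivalent to all problems in a strong $C^2$-neighbourhood. □

Such a $\phi$ turns every semiflow on $M$ that decreases $f$ into a semiflow on $\tilde M$ that decreases $\tilde f$. Let $K^\pm$ be the set of Kuhn–Tucker points of $\mathcal P(\pm f,H,G)$.

**THEOREM 1.2.** *A problem with $C^2$-data and compact feasible set is strictly stable if and only if the following conditions hold.*

D1. *MFCQ is valid on $M$.*

D2. *The points of $K^+$ and $K^-$ are strongly stable for $\mathcal P(f,H,G)$ and $\mathcal P(-f,H,G)$, respectively.*

D3. *$f$ is injective on $K^+\cup K^-$.*

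D4. *$K^+\cap K^-\cap\partial M=\emptyset$.* □

Conditions D1–D4 are generic (cf. [9]). So the totality of descent flows is generically stable, while the steepest descent flow need not be.

The closest earlier work on the dynamical side is the following. Stability of vector fields near a boundary, without sliding, was studied by Peixoto and Peixoto [10] and by Percell [11]. Piecewise smooth fields on surfaces were treated by Broucke, Pugh and Simić [12]. Section 4 adapts ideas from these papers, namely the decomposition of a surface into strips and the analysis of higher order tangencies. Eigenvalue ratios appear as topological invariants in the work of Palis [13], at nontransversal saddle connections. Gomide and Teixeira [14] found moduli at two-fold tangencies of Filippov systems. Theorem 1.1 involves neither a saddle connection nor a tangency, and to our knowledge its mechanism is new.

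Sections 2 and 3 prove Theorem 1.1 and part (ii) of the Main Theorem. Section 4 proves part (i), and Section 5 proves Theorem 1.2.

## 2. Twisted Saddles, Persistence and Existence

Definition 1.2 also makes sense for noncompact $M$. On a compact set of landing points of a nondegenerate critical point $p$, the convergence $F_{-t}(q)\to p$ is uniform. Indeed, $f(F_{-t}(q))$ increases to $f(p)$, uniformly by Dini's theorem, and crossing a fixed small spherical shell around $p$ changes $f$ by a definite amount. Hence $p$ and the backward orbits of a twisting path form a compact set.

**LEMMA 2.1.** *A twisted saddle persists under perturbations of $(f,H,G)$ that are $C^2$-small near this compact set.*

*Proof.* Write the perturbed manifold as a graph over $N$. The fields $V$ and $\operatorname{grad}g$ then change by $C^1$-small amounts. So the saddle, its eigenvalues and its local unstable manifold vary continuously, and (1.2) persists.

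Along a backward orbit in a small coordinate ball $U$ around $p$, a transported vector satisfies

$$\dot w=(\mathsf H+E(t))w,\qquad \|E(t)\|\le\varepsilon,$$

where $\mathsf H$ is the Hessian at the saddle of the problem considered. The number $\varepsilon$ is as small as we like if $U$ and the perturbation are small.

Split $w=w'+w''$ orthogonally, with $w''$ in the span of the top eigenvector, or of the top two eigenvectors. Let $\delta>0$ be a lower bound for both spectral gaps. In either case the quotient $\omega=|w'|/|w''|$ satisfies

$$\dot\omega\le-\delta\omega+\varepsilon(1+\omega)^2 .$$

Take $4\varepsilon<\delta$. Then the inequality $\omega<1$, once reached, persists while the orbit stays in $U$. If the orbit tends to the saddle, then $E(t)\to0$, and it follows that $\omega\to0$.

By compactness there is one time $T$ at which, for the unperturbed problem, the following hold:

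- the whole twisting path has been carried backward into the local unstable manifold in $U$;
- the transported normals satisfy $\omega<1$ for the two-dimensional splitting;
- at the two ends they satisfy $\omega<1$ for the one-dimensional splitting, with opposite signs of the $e_l$-component.

Move this path slightly, into the perturbed local unstable manifold, and let it flow forward. By transversality it first meets the boundary in a path close to the original one. The strict inequalities at time $T$ remain valid for the new path, which is therefore a twisting path. □

**EXAMPLE 2.1.** Let $d\ge5$ and $l=d-2$, and let $a_1,\dots,a_l>0$ satisfy (1.2). On $\mathbb R^l\times\mathbb R^2$ consider

$$f_0=\tfrac12\sum_i a_ix_i^2-\tfrac12|z|^2+z_2x_{l-1}x_l,\qquad g_0=1-z_1+x_{l-1}\ge0 .$$

The landing points of the origin are $q=(0;1,z_2)$. They satisfy $F_{-t}(q)=e^{-t}q$ and $Dg_0V=-1$.

Under backward transport, the $z$-part of $\operatorname{grad}g_0$ decays and its first $l-2$ components remain zero. The other two components solve

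$$\dot\xi=a_{l-1}\xi+z_2e^{-t}\eta,\qquad \dot\eta=a_l\eta+z_2e^{-t}\xi,\qquad (\xi,\eta)(0)=(1,0).$$

For $z_2\ge0$ we have $\eta\ge0$ and $\xi\ge e^{a_{l-1}t}$, so $q$ is regular. For $z_2>0$ and $t>0$ we have $\eta>0$ and

$$\tfrac{d}{dt}(\xi/\eta)\le(a_{l-1}-a_l)\,\xi/\eta+z_2e^{-t}.$$

Hence $n_t(q)\to e_l$. Reversing the sign of $z_2$ reverses the sign of $\eta$. Thus $-1\le z_2\le1$ describes a twisting path. □

**LEMMA 2.2.** *If $\partial M\ne\emptyset$ and $d\ge5$, some cubic polynomial has a twisted saddle on $M$.*

*Proof.* By LICQ there is a point $x_0\in\partial M$ with just one active constraint $g$. As $\varepsilon\to0$, the functions $H(x_0+\varepsilon y)/\varepsilon$ and $g(x_0+\varepsilon y)/\varepsilon$ tend to linear functions, in $C^2$ on compact sets. The limiting feasible set is a $d$-dimensional half-space.

Identify this half-space isometrically with $\{g_0\ge0\}$, and extend $f_0$ to a cubic polynomial on $\mathbb R^n$. Definition 1.2 is invariant under dilations. So, by Lemma 2.1, the function $f_0((x-x_0)/\varepsilon)$ has a twisted saddle on $M$ for small $\varepsilon$. □

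**EXAMPLE 2.2.** Twisted saddles also occur when a quadratic form is minimized over an ellipsoid. In $\mathbb R^5$ take

$$f=\tfrac12(x_1^2+2x_2^2+3x_3^2-x_4^2-x_5^2),\qquad g=1-|x|^2-x_2x_4-x_3x_5 .$$

The landing points of the origin are $(0,0,0,\cos\theta,\sin\theta)$. The transported normal is

$$-(0,\ e^{2t}\cos\theta,\ e^{3t}\sin\theta,\ 2e^{-t}\cos\theta,\ 2e^{-t}\sin\theta),$$

so $|\theta|\le\pi/2$ is a twisting path. □

## 3. Rigidity at a Twisted Saddle

A flow equivalence $\phi$ preserves $\partial M$, by invariance of domain. It preserves rest points, and it preserves the orbit segments

$$[x,y]=\{w\in O(x)\mid y\in O(w)\}$$

together with their order. Consequently it preserves landing points.

*Coordinates near the saddle.* Let $f\in C^\infty$, and let $p$ be a nonresonant twisted saddle. Put $b=a_{l-1}$ and $c=a_l$. By Sternberg's theorem [15], a smooth vector field is smoothly linearizable at a zero with rationally independent real eigenvalues. So there is a chart $(x,z)\in\mathbb R^l\times\mathbb R^{d-l}$ around $p$ in which

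$$\dot x=-Ax,\qquad \dot z=Bz .$$

Here $A=\operatorname{diag}(a_1,\dots,a_l)$, the matrix $B$ is diagonal and positive, and the positive $x_i$-axis points along $e_i$. We may assume that the chart contains $U=\{|x|\le1,\ |z|\le1\}\subset M\setminus\partial M$.

Let $\Sigma\cong S^{l-1}$ be the space of orbits $[x]$ of $e^{-tA}$ in $\mathbb R^l\setminus\{0\}$. Write $x=(u,v)$, with $u\in\mathbb R^{l-2}$ and $v=(x_{l-1},x_l)$. The orbits with $u=0$ form a circle $C\subset\Sigma$. Every other orbit has a unique representative with $|u|=1$, which depends continuously on the orbit. Thus $\Sigma\setminus C$ is the disjoint union of the planes

$$P_u=\{[u,v]\mid v\in\mathbb R^2\},\qquad |u|=1.$$

Fix $u$ and let $v=(\xi,\eta)\to\infty$. Applying $e^{-tA}$ with $e^{bt}=|\xi|$, or with $e^{ct}=|\eta|$, we find

$$\begin{aligned}
&[u,v]\text{ accumulates only at }[\pm e_{l-1}] &&\text{if } |\eta|/|\xi|^\rho\to0,\\
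&[u,v]\text{ accumulates only at }[\pm e_{l}] &&\text{if } |\eta|/|\xi|^\rho\to\infty,\\
&[u,v]\to[0,1,\theta] &&\text{if } \xi>0,\ \eta=\theta\xi^\rho .
\end{aligned}\tag{3.1}$$

*Coordinates near the landing points.* Let $Q$ be a compact set of regular landing points. Choose $T_0$ such that $F_{-T_0}(Q)\subset\{x=0,\ |z|<1\}$. Near $Q$ define

$$X=e^{-T_0A}\,x\circ F_{-T_0},\qquad Z=e^{T_0B}\,z\circ F_{-T_0}.$$

Let $S$ be a small open neighbourhood of $Q$ in $\partial M$. For $y\in S$ and $T\ge T_0$, the point $F_{-T}(y)$ has coordinates

$$(e^{TA}X(y),\ e^{-TB}Z(y))\qquad\text{as long as } |e^{TA}X(y)|\le1. \tag{3.2}$$

Up to that time the backward orbit meets $\partial M$ only at $y$.

If $X(y)\ne0$, this backward orbit leaves $U$ close to $\{|x|=1,\ z=0\}$. There we have $f\ge f(p)+\delta_0$ for a fixed $\delta_0>0$, so the orbit cannot tend to $p$ later. Hence the landing points of $p$ in $S$ are exactly the zeros of $X$. Since $DX\cdot V=-AX$ and $V$ is transversal to $S$, the restriction $X|_S$ is a submersion at these zeros.

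On $S$, the solutions of (1.1) follow the smooth tangent field

$$W=V+\mu\operatorname{grad}g,\qquad \mu=-Dg\,V/|\operatorname{grad}g|^2>0 .$$

Put $\nu=DX\cdot W$. At the zeros of $X$ we have $\nu=\mu\,DX\operatorname{grad}g$. Differentiating (3.2), we obtain for every landing point $q\in S$:

$$q\text{ is regular}\iff(\nu_{l-1},\nu_l)(q)\ne0,\qquad n_t(q)\to\pm e_l\iff\pm\nu_l(q)>0. \tag{3.3}$$

In particular, the regular landing points are relatively open among all landing points.

**DEFINITION 3.1.** Orbits $\sigma^1,\sigma^2,\sigma^3\in\Sigma$ are *linked over $Q$* if there are orbit segments $\gamma_i\subset S$, shrinking to a point of $Q$, and points $y_i^j\in\gamma_i$ with

$$X(y_i^j)\ne0,\qquad [X(y_i^j)]\to\sigma^j\quad(i\to\infty),\qquad j=1,2,3.\qquad\square$$

By a diagonal argument, the linked triples form a closed set.

**LEMMA 3.1.** (a) *If three orbits outside $C$ are linked over $Q$, they lie on a straight line in one plane $P_u$.*

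(b) *If $Q$ is the image of a twisting path, any three points on a straight line in a plane $P_u$ are linked over $Q$.*

*Proof.* Let $y'$ be reached from $y$ by following $W$ for a time $\tau=O(e^{-bT})$, of either sign, where $T\to\infty$. Taylor's formula gives

$$e^{TA}X(y')=e^{TA}X(y)+\tau e^{TA}\nu(y)+O(e^{(c-2b)T}). \tag{3.4}$$

The error tends to zero because $c<2b$. The $u$-part of $\tau e^{TA}\nu(y)$ tends to zero because $a_{l-2}<b$.

(a) For large $i$, define $T_i^j$ by requiring that the $u$-part of $e^{T_i^jA}X(y_i^j)$ have norm one. Then $T_i^j\to\infty$, and these vectors tend to representatives $(u^j,v^j)$ of $\sigma^j$.

After relabelling and passing to a subsequence, $T_i:=T_i^1$ is the smallest of the three times. All three sequences $e^{T_iA}X(y_i^j)$ are then bounded, and we may assume that they converge. In particular, $X_{l-1}$ and $X_l$ are $O(e^{-bT_i})$ at the three points.

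By (3.3), one of these two functions has its $W$-derivative bounded away from zero on the arcs $\gamma_i$. So the travel times between the three points are $O(e^{-bT_i})$, and (3.4) applies with $y=y_i^1$. It shows that the three limits have the same $u$-part $u^1\ne0$, and that they are limits of collinear triples. They represent $\sigma^1,\sigma^2,\sigma^3$, which proves (a).

(b) By closedness it suffices to consider nonvertical lines, say $v^j=v^1+\theta^j(1,\lambda)$. Let $q(\alpha)$, $0\le\alpha\le1$, be the twisting path. Since $X|_S$ is a submersion along it, there is a continuous map $y(x,\alpha)\in S$, defined for small $x$, with

$$X(y(x,\alpha))=x,\qquad y(0,\alpha)=q(\alpha).$$

For large $T$, consider the function

$$\nu_l-\lambda e^{(b-c)T}\nu_{l-1}$$

along the path $\alpha\mapsto y(e^{-TA}(u,v^1),\alpha)$. By (3.3) it has opposite signs at the two ends, so it vanishes at some point $y_T$. Along a sequence $T\to\infty$, the points $y_T$ tend to a point of $Q$. At this point $\nu_l=0$, and hence $\nu_{l-1}\ne0$.

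The $v$-part of $e^{TA}\nu(y_T)$ equals $e^{bT}\nu_{l-1}(y_T)\,(1,\lambda)$. Follow $W$ from $y_T$ for the times $\theta^je^{-bT}/\nu_{l-1}(y_T)$, and call the resulting points $y_T^j$. By (3.4), $e^{TA}X(y_T^j)\to(u,v^j)$. So the three orbits are linked. □

Now let $\phi$ be a flow equivalence as in Theorem 1.1, and let $Q$ be the image of the twisting path. Carry out the above constructions for $\tilde f$, $\tilde p$ and $\tilde Q=\phi(Q)$ as well.

The map $\phi$ sends orbits that stay near $p$ and tend to $p$ to orbits of the same kind at $\tilde p$. Representing $\Sigma$ by a small sphere in $\{z=0\}$, we see that $\phi$ induces a homeomorphism $\phi_*:\Sigma\to\tilde\Sigma$. Its inverse is induced by $\phi^{-1}$.

**LEMMA 3.2.** *$\phi_*$ maps triples linked over $Q$ to triples linked over $\tilde Q$.*

*Proof.* Orbit segments in $S$ shrinking to a point of $Q$ are mapped to orbit segments in $\tilde S$ shrinking to a point of $\tilde Q$. So let $y_i\to q\in Q$ with $[X(y_i)]\to\sigma$. We must show that $[\tilde X(\phi(y_i))]\to\phi_*\sigma$.

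Choose a representative $w=(x,0)$ of $\sigma$ so close to $p$ that $\phi(w)$ lies in the interior of $\tilde U$, represents $\phi_*\sigma$, and satisfies

$$\tilde f(\tilde p)<\tilde f(\phi(w))<\tilde f(\tilde p)+\tilde\delta_0 .$$

By (3.2) there are points $w_i\to w$ on the backward $V$-orbits of the $y_i$. The segment $[w_i,y_i]$ meets $\partial M$ only at its end. Hence $\phi(w_i)$ lies on the backward $\tilde V$-orbit of $\phi(y_i)$.

For large $i$, the displayed inequalities hold for $\phi(w_i)$ too. The left one shows that $\tilde X(\phi(y_i))\neq0$, and that $\phi(w_i)$ is reached after time $\tilde T_0$. The right one shows that it is reached before the orbit leaves $\tilde U$. So (3.2) applies, and

$$[\tilde X(\phi(y_i))]=[\tilde x(\phi(w_i))]\to\phi_*\sigma.\qquad\square$$

We use the local form of the fundamental theorem of projective geometry (cf. [16]): *a continuous injective map from an open disc into $\mathbb R^2$ that takes collinear triples to collinear triples is the restriction of a projective transformation.*

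**LEMMA 3.3.** *$\phi_*$ maps each plane $P_u$ affinely onto a plane $\tilde P_{\tilde u}$.*

*Proof.* The set $\Omega=\{v\mid\phi_*[u,v]\notin\tilde C\}$ is open in $\mathbb R^2$. It is dense, since a disc admits no continuous injection into a circle. By Lemmas 3.1 and 3.2, the images of any two points of $\Omega$ lie in the same plane. Thus

$$\phi_*[u,v]=[\tilde u,\Phi(v)]\qquad(v\in\Omega),$$

where $\Phi$ is continuous and injective. By the same lemmas, $\Phi$ preserves collinearity.

On an open disc $D\subset\Omega$, the map $\Phi$ agrees with a projective transformation $\pi$. Any $v\in\Omega$ is the intersection of two lines meeting $D$, and $\Phi(v)$ lies on the $\pi$-images of both. So $\Phi=\pi$ on all of $\Omega$.

Suppose that $\pi$ sends a line $L\subset\mathbb R^2$ to infinity. For all $v\in L$, with at most one exception, $\pi(v)$ is a nonvertical direction. Approximate such a $v$ by points $v_i\in\Omega$. Then $\pi(v_i)=(\xi_i,\eta_i)\to\infty$ with $\eta_i=O(|\xi_i|)$. Since $\tilde\rho>1$, (3.1) shows that $\phi_*[u,v]$ is one of two fixed orbits. This contradicts injectivity.

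Hence $\pi$ is affine. By continuity, $\phi_*[u,v]=[\tilde u,\pi(v)]$ for all $v$. □

*Proof of Theorem 1.1.* For $\theta>0$, the orbits $[u,R,\theta R^\rho]$ tend, as $R\to\infty$, to the pairwise distinct orbits $[0,1,\theta]$. Put $(\xi,\eta)=\pi(R,\theta R^\rho)$. Since $\pi$ is affine and invertible, each of $|\xi|,|\eta|$ has exact order $R$ or $R^\rho$, and at least one of them has order $R^\rho$.

If $|\xi|$ has order $R^\rho$, then $|\eta|/|\xi|^{\tilde\rho}\to0$. Otherwise this quotient has exact order $R^{\rho-\tilde\rho}$. So, if $\rho\ne\tilde\rho$, it tends to $0$ or to $\infty$. By (3.1), $\phi_*$ would then map all the orbits $[0,1,\theta]$ into a set of four points. This is impossible, and hence $\rho=\tilde\rho$.

For the second assertion, fix a member $f_*$ of the class and a countable base of open sets of $M$. Let $f\in C^\infty$ belong to the class, with a nonresonant twisted saddle $p$ and a twisting path with image $Q$. Choose an equivalence $\phi$ from $f$ to $f_*$.

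The point $\phi(p)$ is an isolated rest point of $f_*$, and there are at most countably many of these. The set $\phi(Q)$ is compact, and regular landing points are relatively open. So some finite union $\mathcal B$ of basic sets contains $\phi(Q)$ and has the property that every landing point of $\phi(p)$ in $\mathcal B$ is the image of a regular landing point of $p$.

There are only countably many pairs $(\phi(p),\mathcal B)$. If $(f,p)$ and $(\tilde f,\tilde p)$ yield the same pair, the first assertion applies to $\tilde\phi^{-1}\circ\phi$ and gives $\rho=\tilde\rho$. □

*Proof of the Main Theorem, part* (ii). Let $\mathcal O$ be the set of $C^2$-functions with a twisted saddle. By Lemmas 2.1 and 2.2, it is open and contains a cubic polynomial.

A nonempty $C^r$-open subset of $\mathcal O\cap C^r$ contains a smooth function, with a twisted saddle $p$. Add small quadratic forms centred at $p$ that are diagonal in an eigenbasis of the Hessian. The vector of eigenvalues then fills an open subset of $\mathbb R^d$, and almost all of its values are rationally independent. So uncountably many ratios occur at nonresonant twisted saddles of smooth functions in the given subset. By Theorem 1.1, these functions belong to uncountably many classes. □

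## 4. The Dimension Threshold in the $C^2$-Topology

In view of the classical case we assume $\partial M\ne\emptyset$. Note that the flow stable functions form an open set.

**Case 1: $d\ge3$.** We construct a nonempty $C^2$-open set without $C^2$-flow stable members.

Let $E$ be the set of points $x\in\partial M$ that start a nontrivial orbit segment meeting $\partial M$ only in $x$. Let $\mathcal Z(f)$ be the closure of $E\setminus\operatorname{int}_{\partial M}E$. Flow equivalences preserve this set. Being a compact metric space, $\mathcal Z(f)$ has at most countably many subsets that are both open and closed.

Consider a part of $\partial M$ where just one constraint is active. There, let $W$ be the tangential part of $V$, and let $\mu$ be the inner normal derivative of $f$. We impose the following condition.

(∗) There is a path in this part of $\partial M$ along which $\mu=0$, $D\mu\ne0$ and $W\ne0$, and at whose ends $D\mu\cdot W$ has opposite signs.

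Condition (∗) is $C^2$-open, by the implicit function theorem. It can be satisfied, because $f|_{\partial M}$ and $\mu$ can locally be prescribed independently. For example, take coordinates $y=(y_1,y_2,y'')$ on $\partial M$ with $W=\partial/\partial y_1$, and put $\mu=y_2-y_1^2$.

Suppose that some $f$ satisfying (∗) is $C^2$-flow stable. By openness we may take $f$ smooth. At some point of the path we have $D\mu\cdot W=0$. Choose coordinates centred there with

$$W=\partial/\partial y_1,\qquad \mu=y_2+O(|y|^2).$$

Extend them to normal coordinates $(y,r)$ on $N$, where $r$ is the signed distance from $\partial M$. Add to $f$ the function $r\,(y_2-\mu(y))$, cut off smoothly on a ball of radius $\varepsilon$ and extended to $\mathbb R^n$ by a fixed tubular neighbourhood. This perturbation has $C^2$-norm $O(\varepsilon)$ and leaves $W$ unchanged. So we may assume that $f$ is flow stable and that $\mu=y_2$ on an open cube around $0$.

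Let $\beta(y_1,y'')$ be smooth with small compact support, and let $\kappa(y_2,r)$ be a cut-off function with small support, equal to one near $0$. For small $\varepsilon>0$, the function

$$f_\beta=f-\varepsilon r\kappa\beta$$

is flow equivalent to $f$. Its normal derivative has the sign of $y_2-\varepsilon\beta$ in the cube. The points with $y_2<\varepsilon\beta$ are interior points of $E$, and those with $y_2>\varepsilon\beta$ are not in $E$.

Now take a point on the graph $y_2=\varepsilon\beta$. If $\partial_1\beta>0$ there, the $V$-orbit has $\dot r=0$ and $\ddot r=\varepsilon\partial_1\beta>0$, so the point belongs to $E$. If $\partial_1\beta\le0$ in a neighbourhood, the normal derivative stays nonnegative along the $W$-orbit for a while. That orbit then solves (1.1), and the point is not in $E$. Hence $\mathcal Z(f_\beta)$, and with it $\mathcal Z(f)$, has an open and closed subset homeomorphic to

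$$K_\beta=\text{the closure of }\{\partial_1\beta>0\}.$$

There are uncountably many homeomorphism types of sets $K_\beta$. To see this, let $\Lambda\subset\mathbb R$ be countable and compact. Replace its $i$-th point by an interval of length $2^{-i}$, shifting the other points accordingly, and rescale the result into a small interval. This gives a compact set $I_\Lambda$ that is the closure of its interior and whose space of components is $\Lambda$.

Take $\beta=\beta_1(y_1)\beta_2(y'')$. Here $\beta_2\ge0$ is positive exactly on a small ball, and $\{\beta_1'>0\}=\operatorname{int}I_\Lambda$. A negative bump of $\beta_1'$ elsewhere gives $\beta_1$ compact support. Then the space of components of $K_\beta$ is $\Lambda$. The Cantor–Bendixson rank distinguishes uncountably many sets $\Lambda$.

So $\mathcal Z(f)$ has uncountably many open and closed subsets, a contradiction.

**Case 2: $d\le2$.** For $d=1$, the set $M$ consists of intervals and circles. If the critical points of $f$ are nondegenerate and lie off $\partial M$, then their order and the directions of motion between them persist. Such an $f$ is flow stable.

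Let $d=2$. The components of $M$ can be treated separately, so let $M$ be connected with nonempty boundary. The boundary consists of finitely many smooth sides, meeting at convex corners. By transversality, the following conditions are open and dense.

G1. The critical points of $f$ in $M$ are nondegenerate and lie off $\partial M$.

G2. On each side, the tangential and the normal derivative of $f$ have only simple zeros, none of them at a corner.

Call the corners, these zeros and the interior saddles *marked*. A *free orbit* is a maximal nonconstant $V$-orbit in $M\setminus\partial M$. Each of its two ends is a critical point or a boundary point.

Only finitely many free orbits have a marked end, and near that end they vary continuously with $f\in C^2$. For a zero of the normal derivative, this holds because the contact with the side is quadratic. An unmarked end is an interior extremum or a point where $V$ is transversal to $\partial M$, so it persists too. Hence, given G1 and G2, the next condition is open.

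G3. No free orbit has two marked ends.

It is also dense. Take $f$ smooth, and consider a free orbit starting at a marked point. In a small flow box on it, add $\varepsilon\zeta y$ to $f$, where $\zeta\ge0$ is a bump function and $y$ is a regular first integral vanishing on the orbit. Below the box, the orbit is displaced by

$$-\varepsilon\int\zeta\,|\operatorname{grad}y|^2\,dt+o(\varepsilon)\ne0 .$$

Only finitely many points of a level curve below the box lead along a free orbit to a marked end, and these are avoided for small $\varepsilon\neq0$. By openness we can treat the finitely many orbits in turn.

Let $f$ satisfy G1–G3. Form a graph $\Gamma$ from $\partial M$, the critical points and the free orbits with a marked end. Its vertices are the marked points, the interior extrema and the ends of these orbits. Along a boundary edge, either $V$ points inward throughout, or the solutions slide in a fixed direction.

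For $\tilde f$ near $f$, the vertices and edges persist. So do the types and directions of the edges, their order along $\partial M$, and their cyclic order at each vertex. At an extremum this order is read off on a small transversal circle.

The free orbits outside $\Gamma$ form finitely many strips. Each strip is parametrized by an open interval, which is either an inward boundary edge or an arc between orbits of $\Gamma$ on a small circle around a maximum. A full circle cannot occur: it would yield a closed component of $M$, or a boundary curve without marked points. The orbits of a strip all end at one minimum, or their ends run homeomorphically through one sliding edge.

Identify the parameter interval with $(0,1)$, and parametrize each orbit on $[0,1]$ proportionally to the decrease of $f$. At either end of the interval, the orbits converge uniformly to a path in $\Gamma$, which may be constant. This path borders the strip. It turns onto the adjacent separatrix at a saddle, and it continues through a tangency point if the strip passes that point. It is therefore determined by $\Gamma$ with its directions and cyclic orders. We obtain a continuous map $c:[0,1]^2\to M$ that takes the open square homeomorphically onto the strip and its boundary into $\Gamma$. The corresponding map $\tilde c$ for $\tilde f$ runs through the corresponding edges.

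Choose order preserving homeomorphisms between corresponding free edges of $\Gamma$ and $\tilde\Gamma$. On the two lateral sides of each square they induce increasing homeomorphisms $k_0,k_1$ of $[0,1]$; for a constant side we take the identity. Put

$$\phi(c(\alpha,t))=\tilde c\big(\alpha,\ (1-\alpha)k_0(t)+\alpha k_1(t)\big).$$

Each boundary edge is the top or the bottom of exactly one strip. So these maps fit together to a continuous bijection of the compact space $M$, that is, to a homeomorphism. It preserves free orbits and sliding edges, with their directions.

It remains to consider the vertices. The type of a vertex, and the signs of the nonvanishing derivatives in G1 and G2, determine whether it is reached in finite time, and whether the solution rests there or continues along a given edge. These data are the same for $\tilde f$. So $\phi$ is a flow equivalence, and the Main Theorem is proved. □

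## 5. One Fixed Homeomorphism

We now prove Theorem 1.2. A Kuhn–Tucker point is *strongly stable* if every sufficiently $C^2$-close problem has exactly one Kuhn–Tucker point in a fixed neighbourhood, and this point tends to the given one as the perturbation tends to zero. An *MF-vector* at $x$ is a vector $\xi$ with $DH(x)\xi=0$ and $Dg_j(x)\xi>0$ for $j\in J_0(x)$.

For a multiplier vector at a Kuhn–Tucker point, let $L$ be the Lagrangian and $J_+$ the set of inequalities with positive multiplier. Let $W_J$ be the common kernel of $DH$ and the $Dg_j$, $j\in J$.

**LEMMA 5.1** (Kojima [3]). *Under LICQ, strong stability means that $D^2L$ has nonzero determinants of one sign on all spaces $W_J$ with $J_+\subset J\subset J_0$. If MFCQ holds and LICQ fails, it means that $D^2L$ is positive definite on $W_{J_+}$ for every multiplier vector.* □

Put $K=K^+\cup K^-$. Under MFCQ, a point of $M$ lies in $K^+\cap K^-$ exactly when it is a critical point of $f$ on $N=\{H=0\}$. To see this, add the two Kuhn–Tucker relations and apply the sum to an MF-vector; all inequality multipliers must vanish.

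*Necessity.* If $\mathcal P(f,H,G)$ is strictly stable, so is $\mathcal P(-f,H,G)$. Both are then structurally stable in the sense of [1]. By [2], D1 and D2 hold, and $f$ is injective on $K^+$ and on $K^-$. The same is true for all nearby problems.

Call a problem *regular* if LICQ holds, the points of $K^\pm$ are nondegenerate (in particular strictly complementary), and D3 holds. Regular problems are dense [9]. For such a problem, the deformation and cell attachment theorems [9] show that $t\in f(K^+)$ if and only if

$$H_*(\mathcal L^{t+\varepsilon},\mathcal L^{t-\varepsilon})\ne0\quad\text{for all small }\varepsilon>0 .$$

Upper level sets describe $f(K^-)$ in the same way. So a strict equivalence of regular problems preserves both sets of values. All regular problems near the given one therefore have the same relative order of these two sets. They also have the same number of common values, which is the number of interior critical points.

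Suppose that D4 fails. Let $c$ be the number of critical points in $M$, and $c_0<c$ the number of those off $\partial M$. Add a small $\varepsilon>0$ to all $g_j$ near $M$. All $c$ points become interior, and by strong stability every sufficiently close regular problem has at least $c$ interior critical points. If we subtract $\varepsilon$ instead, compactness and strong stability show that close regular problems have at most $c_0$. This is a contradiction.

Suppose that D3 fails. Then $f(x)=f(y)$ for some $x\in K^+\setminus K^-$ and $y\in K^-\setminus K^+$. Add $\pm\varepsilon\kappa$ to $f$, where $\kappa$ is a bump function equal to one near $x$ and zero near the rest of $K$. Then approximate by regular problems. The two signs give different relative orders of the values, which is again a contradiction.

*Sufficiency.* Assume D1–D4. Then $K$ is finite. For a nearby problem, $\tilde K$ consists of exactly one point near each point of $K$. All nearby feasible sets lie in a small compact neighbourhood of $M$, and only the data there matter.

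**LEMMA 5.2.** *Each $\bar x\in M$ has a neighbourhood $U$ with the following property. Let $\mathcal P'$ and $\mathcal P''$ be sufficiently close to $\mathcal P$ and coincide outside $U$. If $\bar x\in K$, suppose also that the points of $K'$ and $K''$ near $\bar x$ have equal values. Then $\mathcal P'$ and $\mathcal P''$ are strictly equivalent with $\psi=\mathrm{id}$.*

We first deduce the theorem. Cover $M$ by finitely many such neighbourhoods, including one centred at each point of $K$. Shrink them beforehand so that each point of $K$ lies in the closure of its own neighbourhood only. Let $\chi_1,\chi_2,\dots$ be a subordinate smooth partition of unity near $M$.

Given $\tilde{\mathcal P}$ near $\mathcal P$, compose $\tilde f$ with a diffeomorphism of $\mathbb R$ that is $C^2$-close to the identity, so that corresponding points of $K$ and $\tilde K$ have equal values. This is possible by D3 (cf. [1, Section 2]). Now consider the problems with data

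$$\mathcal P+(\chi_1+\dots+\chi_i)(\tilde{\mathcal P}-\mathcal P).$$

Near each point of $K$, each of them coincides with $\mathcal P$ or with $\tilde{\mathcal P}$. So Lemma 5.2 applies to consecutive problems, and composition gives the required equivalence.

*Proof of Lemma 5.2.* Complete $H$ by linear functions to a chart at $\bar x$. If $\bar x$ is not a critical point of $f|_N$, complete $(H,f)$ instead. Read each of $\mathcal P,\mathcal P',\mathcal P''$ in the chart built from its own data. The data remain $C^2$-close, the last two charts agree outside $U$, and the conditions of Lemma 5.1 are unchanged.

A homeomorphism $\phi$ of $\mathbb R^d$ supported in a small ball around $0$ extends to $\mathbb R^m\times\mathbb R^d$ with small support. Namely, send $(h,y)$ to $(h,\lambda\phi(y/\lambda))$ with $\lambda=1-|h|/\delta$ if $|h|<\delta$, and use the identity otherwise.

We may therefore omit $H$, put $\bar x=0$, and look for a homeomorphism with small support. At a noncritical point we may also assume that $f=f'=f''$ is a coordinate $t$. For a noncritical interior point nothing remains to be done. There are three other cases.

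**Case 1: $\bar x$ is critical.** By D4 and Lemma 5.1, it is an interior point with nonsingular Hessian. After a small cut-off translation, $f'$ and $f''$ have the same critical point $x'$, with the same value. Put $u=f''-f'$ and $f_\tau=f'+\tau u$. Then $u=O(|x-x'|^2)$ and $|\nabla f_\tau|\ge\mathrm{const}\cdot|x-x'|$. The time-dependent field

$$-u\,\nabla f_\tau/|\nabla f_\tau|^2$$

has small support, is of class $C^1$ off $x'$, and is $O(|x-x'|)$. Its time-one map is a homeomorphism $\phi$ with $f''\circ\phi=f'$.

**Case 2: $\bar x\in\partial M\setminus K$.** By the theorem of the alternative, there are MF-vectors along which $t$ increases and others along which it decreases. A positive combination of two of them is an MF-vector tangent to the levels of $t$. Take it as the direction of a coordinate $y_1$.

In a suitable box, the two feasible sets are $\{y_1\ge\gamma'\}$ and $\{y_1\ge\gamma''\}$. Here $\gamma'$ and $\gamma''$ are continuous functions of the remaining variables, and they agree near the lateral boundary of the box. On each $y_1$-segment, use the piecewise linear homeomorphism that fixes the end points and sends $\gamma'$ to $\gamma''$.

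**Case 3: $\bar x\in\partial M\cap K$.** By symmetry let $\bar x\in K^+$.

*Step 1: splitting off the concave directions.* We find linear coordinates $(t,y,z)$ with the following two properties.

(α) The origin is a strongly stable strict local minimizer of $t$ on $M\cap\{z=0\}$, and MFCQ holds there.

(β) For all nearby data, the local minimum value $v(z)$ of $t$ for fixed small $z$ is strictly concave. Its maximum is attained at the $z$-coordinate of the Kuhn–Tucker point.

If LICQ fails, Lemma 5.1 gives (α) without any $z$-variables.

Suppose that LICQ holds. Pass from $W_{J_0}$ to $W_{J_+}$ one dimension at a time. At each step the negative index of $D^2L$ grows by at most one, and the determinant keeps its sign. So the index has the same value $k$ on both spaces. Choose a negative definite subspace $\mathsf Z\subset W_{J_0}$ of dimension $k$. Its $D^2L$-orthogonal complement $\mathsf Y$ in $W_{J_+}$ is positive definite.

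Let $z:\mathbb R^d\to\mathbb R^k$ be linear, injective on $\mathsf Z$ and zero on $\mathsf Y$. Since $Dt$ vanishes on $\mathsf Z$, the functions $(t,z)$ are independent. Lemma 5.1, applied with the additional equations $z=0$, gives (α).

For (β), use as a chart the functions $g_j$, $j\in J_0(0)$, of the problem considered, together with $z$ and suitable linear functions vanishing on $\mathsf Z$. In this chart the feasible set is the product of a fixed set with the $z$-space. Moreover $t$ is uniformly concave in $z$, since for the unperturbed problem its $z$-Hessian at $0$ is $D^2L|_{\mathsf Z}$. A minimum of uniformly concave functions is strictly concave. At the Kuhn–Tucker point we have $\partial t/\partial z=0$, and by (α) this point is the minimizer for its own value of $z$. So $v$ is maximal there.

*Step 2: the slices.* Choose a small $R$, then $T\ll R$, then $\delta\ll T$. We work in the box $|t|\le T$, $|y|\le4R$, $|z|\le2\delta$, and take $U$ inside the ball of radius $\delta/2$.

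By (α), for all sufficiently close data we have $|v|<T/2$, and the slices $\{y\mid(t,y,z)\text{ is feasible}\}$ lie in $\{|y|<R/4\}$. They behave as follows.

- For $t<v(z)$ the slice is empty.
- For $t=v(z)$ it is a single point $y(z)$, which depends continuously on $z$ and on the data.
- For $t>v(z)$ it satisfies MFCQ in the variable $y$.

The last statement follows as in Case 2, because with $z$ fixed the points of the slice are Kuhn–Tucker points neither of $t$ nor of $-t$. For $t$, this is the uniqueness in (α). For $-t$, it holds at the origin because $Dt\ne0$, and hence it holds nearby. The slices with $t>v(z)$ are also nonempty: nonemptiness is locally constant in this range, and it holds just above $v(z)$.

*Step 3: matching the one-point slices.* Put $G_\tau=(1-\tau)G'+\tau G''$, and let $x_\tau$ be the corresponding Kuhn–Tucker point. Compose $G_\tau$ with the translation by $x_\tau-x_0$, cut off by a fixed bump function in $U$. For $\tau=1$ this change of variables preserves $t$, because $x_0$ and $x_1$ have equal values. So we may assume that all the problems have the same Kuhn–Tucker point, and we move the origin there. Denote their feasible sets by $M_\tau$, and the functions from Step 2 by $v_\tau$ and $y_\tau$.

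By (β), the functions $v_\tau$ decrease strictly along rays. They coincide at $0$ and for $|z|\ge\delta$. So the equation

$$v_\tau(\beta_\tau(z))=v_0(z)$$

defines an isotopy $\beta_\tau$ that preserves rays and is the identity for $|z|\ge\delta$.

Let $\sigma(t)\in[0,1]$ be a cut-off function supported in $(-T,T)$ and equal to one for $|t|\le T/2$. Let $\kappa(y)$ be equal to one for $|y|\le R$ and to zero for $|y|\ge3R$, with $|D\kappa|\le1/R$. Define

$$\Theta_\tau(t,y,z)=\big(t,\ y+\sigma(t)\kappa(y)(y_\tau(z')-y_0(z)),\ z'\big),\qquad z'=\beta_{\tau\sigma(t)}(z).$$

This isotopy preserves $t$, is supported inside the box, and acts diffeomorphically in $y$.

Let $X_\tau(b)$, $b=(t,z)$, be the slices of $\Theta_\tau^{-1}(M_\tau)$. They are empty for $t<v_0(z)$ and equal to $\{y_0(z)\}$ for $t=v_0(z)$. Over $\mathsf B=\{t>v_0(z)\}$ they satisfy MFCQ and lie within distance $R$ of $y_0(z)$. For $b$ near the boundary of the $(t,z)$-box they do not depend on $\tau$. If there are no $y$-variables, $\Theta_1$ is already the desired homeomorphism.

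*Step 4: matching the other slices.* A compact feasible set satisfying MFCQ can be moved onto that of any $C^1$-close system by a homeomorphism that is supported nearby and depends continuously on the system. For this, fix a smooth field of MF-vectors along the boundary. Each short flow line crosses both boundaries exactly once, and on it we apply the piecewise linear map of Case 2. This is the technique of [17].

Let $D$ be the closed ball of radius $2R$ around $y_0(z)$. The pairs $(D,X_\tau(b))$ thus form a fibre bundle over $[0,1]\times\mathsf B$, whose group consists of homeomorphisms fixing $\partial D$ pointwise. By the covering homotopy theorem [18], there is a continuous family of such homeomorphisms $\phi_{\tau,b}$ with

$$\phi_{0,b}=\mathrm{id},\qquad \phi_{\tau,b}(X_0(b))=X_\tau(b).$$

Choose a continuous function $\lambda(b)\in[0,1]$ that vanishes near the boundary of the box and equals one wherever $X_\tau(b)$ depends on $\tau$. Then $\phi_{\lambda(b),b}$ maps $X_0(b)$ onto $X_1(b)$.

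Let $r(b)\in(0,R)$ be the largest distance from $y_0(z)$ to a point of $X_0(b)\cup X_1(b)$. It is continuous on $\mathsf B$, and it tends to zero as $t-v_0(z)\to0$. Take the piecewise linear radial map of $D$ onto the concentric ball of radius $2r(b)$ that fixes the ball of radius $r(b)$. Conjugate $\phi_{\lambda(b),b}$ by this map, and extend by the identity.

The resulting homeomorphism $\phi_b$ still maps $X_0(b)$ onto $X_1(b)$, and it moves no point by more than $4r(b)$. Hence the family extends continuously by $\phi_b=\mathrm{id}$ for $t\le v_0(z)$. The map

$$(t,y,z)\mapsto\Theta_1(t,\phi_{(t,z)}(y),z)$$

is a homeomorphism supported in the box. It preserves $t$ and takes $M_0$ onto $M_1$. This proves Lemma 5.2, and with it Theorem 1.2. □
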